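# A SHORT PROOF OF THE EXPECTED RATES OF RANDOM SUBSPACE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random subspace descent approximates a probability flow by projecting its descent direction onto a few sampled potentials. Under descent and dissipation conditions, the expected objective decays geometrically when the samples capture a fixed share of the dissipation, and as $1/n$ when the direction has bounded random-feature norm. The existing proof of the second rate combines Maurey's sampling bound, Jensen's inequality, and a nonlinear recursion. We instead compare the projection with one rescaled sample. Expanding a square gives a linear recursion, and a one-line induction gives the rate with the original constant.

## 1 INTRODUCTION

Many flows used for sampling and distribution matching find their velocity by solving a quadratic problem over an infinite-dimensional space of potentials. Anonymous (2027) solve that problem over the span of $m$ random potentials. Their main result, Theorem 4.3, gives two expected convergence rates for the resulting scheme.

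The geometric rate follows directly from its hypotheses, so the work lies in the $1/n$ rate. Its original proof bounds the dissipation captured by $m$ samples, discards the dependence on $m$, and arrives at a decrease that is quadratic in the objective. It must then move an expectation through the square and solve a nonlinear recursion.

We avoid the quadratic term altogether. The projection does at least as well as any multiple of the first sampled potential. If the multiple is left free, the rescaled expected objective $x_n$ satisfies

$$x_{n+1}\le(1-s)^2x_n+s^2\qquad\text{for every }s\ge0.$$

Choosing $s$ to be the desired bound on $x_{n+1}$ reduces the induction to the identity $(1-s)s+s^2=s$.

**Contributions.** We prove both parts of the theorem with the same constants, for every $m$, and with the geometry and sampling law allowed to depend on the past. The proof, in Section 4.1, invokes no outside lemma. The simplification concerns the $1/n$ rate. For the geometric rate we keep the usual argument.

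**Related work.** The only earlier proof of this theorem that we know is that of Anonymous (2027, Theorem E.3 and Appendix F.1). It uses Maurey's method (Pisier, 1981), followed by the standard analysis of randomized descent through a nonlinear recursion (Nesterov, 2012; Csiba & Richtárik, 2017; Jiang et al., 2025).

The two devices we use in its place are classical. Stich et al. (2013) analyze Euclidean random pursuit by comparing a line search with a step whose length is chosen only in the proof, and this is the closest precedent for our first step. The recursion displayed above comes from relaxed greedy approximation (Jones, 1992; Barron, 1993). Griebel & Oswald (2017, equation (16) and Theorem 3) derive it for random subspaces under essentially the norm used here. They treat a fixed quadratic problem, and $s$ is a relaxation parameter of their algorithm. Karimi et al. (2016, Theorems 3 and 4) give the geometric argument for coordinate descent and a similar linear recursion for stochastic gradient descent. Our contribution is to observe that the constant-step projected flow obeys the recursion for all $s$ at once, and that this yields exactly the stated bound.

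## 2 BACKGROUND

Section 2.1 fixes the notation for flows, and Section 2.2 records the one inequality about projections that we need.

### 2.1 Probability flows

Let $F\ge0$ be an objective on probability measures on $\mathbb R^d$. A potential $u$ transports a law $\mu$ along $-\nabla u$, and a linear functional $\ell(u)$ gives the resulting rate of decrease of $F$. The geometry is an inner product $B$ on potentials. Both $\ell$ and $B$ may depend on $\mu$. The full direction $u_\star$ and its dissipation are defined by

$$B(u_\star,v)=\ell(v)\ \text{ for all }v,\qquad \mathcal D_\star=\|u_\star\|_B^2=\ell(u_\star).$$

### 2.2 Projection onto a subspace

For a finite-dimensional space $\mathcal U$ of potentials, let $P_{\mathcal U}$ be the $B$-orthogonal projector. The restricted direction is $u_{\mathcal U}=P_{\mathcal U}u_\star$, and it captures the dissipation $\mathcal D_{\mathcal U}=\|u_{\mathcal U}\|_B^2=B(u_\star,P_{\mathcal U}u_\star)$.

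If $v\in\mathcal U$, then $B(u_{\mathcal U},v)=\ell(v)$. Expanding $\|u_{\mathcal U}-v\|_B^2\ge0$ therefore gives

$$\mathcal D_{\mathcal U}\ \ge\ 2\ell(v)-\|v\|_B^2\qquad\text{for every }v\in\mathcal U.\tag{1}$$

## 3 THEORY

We state the theorem in the setting of Anonymous (2027, Section 4) and then give an example in which its constant is attained asymptotically.

### 3.1 Setting

**Assumption 3.1.** *At each law under consideration, $B$ makes the potentials, after identifying those at distance zero, a separable Hilbert space on which $\ell$ is continuous. The trial potentials $\varphi_z$ depend measurably on an index $z$, which is sampled from a probability measure $\nu$.*

Put $\widetilde\varphi_z=\varphi_z/\|\varphi_z\|_B$, or $\widetilde\varphi_z=0$ if $\varphi_z=0$. We say that $a\in L^2(\nu)$ *represents* $u$ if $u=\int a(z)\widetilde\varphi_z\,\nu(dz)$. The random-feature norm is

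$$R_\nu(u)=\inf\{\|a\|_{L^2(\nu)}: a\text{ represents }u\},\qquad\inf\emptyset=\infty.$$

The scheme starts from a deterministic law $\mu_0$. At step $n$, the history $\mathcal F_n=\sigma(\mu_0,\dots,\mu_n)$ determines a sampling law $\nu_n$. One draws $Z_1,\dots,Z_m$ independently from $\nu_n$ and sets

$$\mathcal U_n=\operatorname{span}\{\varphi_{Z_1},\dots,\varphi_{Z_m}\},\qquad \mu_{n+1}=(\mathrm{id}-\eta\nabla u_{\mathcal U_n})_\#\mu_n .$$

A subscript $n$ denotes evaluation at $\mu_n$, as in $F_n$, $B_n$, $\ell_n$, $u_{\star,n}$, and $\mathcal D_{\star,n}$. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, which averages over the new draws with the history held fixed. The average projector is $S_n=\mathbb E_nP_{\mathcal U_n}$, so by definition

$$B_n(u_{\star,n},S_nu_{\star,n})=\mathbb E_n\mathcal D_{\mathcal U_n}.\tag{2}$$

### 3.2 Expected convergence

**Assumption 3.2 (Descent).** *For the chosen step size $\eta>0$, there is $c>0$ such that $F_{n+1}\le F_n-c\eta\,\mathcal D_{\mathcal U_n}$ almost surely for every $n$.*

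**Theorem 3.3 (Expected rates; Anonymous, 2027, Theorem 4.3).** *Let Assumptions 3.1 and 3.2 hold, and let $\kappa>0$ satisfy $\mathcal D_{\star,n}\ge\kappa F_n$ almost surely for every $n$.*

*(a) Suppose that $B_n(u_{\star,n},S_nu_{\star,n})\ge\alpha\mathcal D_{\star,n}$ almost surely for every $n$, where $0\le c\eta\alpha\kappa\le1$. Then*
$$\mathbb EF_n\le(1-c\eta\alpha\kappa)^nF_0 .$$

*(b) Suppose that $R_{\nu_n}(u_{\star,n})\le R_0$ almost surely for every $n$, where $0<R_0<\infty$. Then, with $\beta=c\eta\kappa^2/R_0^2$,*
$$\mathbb EF_n\le\frac{F_0}{1+\beta F_0n}.$$

The original statement of (b) also assumes $\beta F_0<1$, which we do not use. This adds only a boundary case, since (5) below with $s=1$ shows that the other hypotheses force $\beta F_0\le1$.

The constant $\beta$ cannot be improved in general, as the next example shows. Its verification is in Appendix B.

**Example 3.4 (Planar translations).** Take $F(\mu)=\frac12\|\mathbb E_\mu X\|^2$ on $\mathbb R^2$, with $B(u,v)=\mathbb E_\mu[\nabla u\cdot\nabla v]$. This is maximum mean discrepancy descent with linear features and a centered target. Write $\tau_n$ for the mean of $\mu_n$, and start from $\mathcal N(\tau_0,I_2)$ with $0<\|\tau_0\|<1$. Use $\eta=1$ and a single trial potential $\theta^\top x$, where $\theta$ is uniform on the two unit vectors satisfying $\theta^\top\tau_n=\|\tau_n\|^2$. Then (b) applies with $\beta=2$, and the ratio of its two sides tends to $1$.

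## 4 PROOF AND COMPARISON

Section 4.1 contains the whole proof, and Section 4.2 compares it with the alternatives.

### 4.1 Proof of Theorem 3.3

*Proof.* We have $F_0\le\mathcal D_{\star,0}/\kappa<\infty$. By Assumption 3.2, both $F_n$ and $c\eta\mathcal D_{\mathcal U_n}$ lie in $[0,F_0]$, and

$$\mathbb EF_{n+1}\le\mathbb EF_n-c\eta\,\mathbb E\mathcal D_{\mathcal U_n}.\tag{3}$$

For (a), equation (2) gives $\mathbb E\mathcal D_{\mathcal U_n}\ge\alpha\kappa\,\mathbb EF_n$. Substitute this in (3) and iterate.

For (b), put $x_n=\beta\,\mathbb EF_n$ and $s_n=x_0/(1+nx_0)$. The claim is that $x_n\le s_n$.

*Step 1: compare with one sample.* Fix the history and a number $t\ge0$, and let $a$ represent $u_{\star,n}$. The potential $v=t\,a(Z_1)\widetilde\varphi_{Z_1}$ lies in $\mathcal U_n$, has mean $tu_{\star,n}$, and has norm at most $t|a(Z_1)|$. Averaging (1) gives

$$\mathbb E_n\mathcal D_{\mathcal U_n}\ge2t\,\mathcal D_{\star,n}-t^2\|a\|_{L^2(\nu_n)}^2 .$$

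This holds for every such $a$, so the hypotheses yield

$$\mathbb E_n\mathcal D_{\mathcal U_n}\ge2t\kappa F_n-t^2R_0^2.\tag{4}$$

Substituting (4) in (3) with $t=s/(c\eta\kappa)$ and multiplying by $\beta$, we obtain

$$x_{n+1}\le(1-2s)x_n+s^2\le(1-s)^2x_n+s^2\qquad\text{for every }s\ge0.\tag{5}$$

*Step 2: induct.* We have $x_0=s_0$. Suppose that $x_n\le s_n$, and take $s=s_{n+1}$. Since $s=s_n/(1+s_n)$, we have $(1-s)s_n=s$, and hence

$$x_{n+1}\le(1-s)^2s_n+s^2=(1-s)s+s^2=s_{n+1}.\qquad\square$$

The coefficient $a$ is eliminated while the history is still fixed, so it need not be a minimizer or depend measurably on the history. The argument uses only the law of $Z_1$, so the other draws may be arbitrary.

### 4.2 Comparison with earlier arguments

The original proof can already be shortened with standard tools, so we also compare against the shortest such version we know. Bessel's inequality gives $\mathcal D_{\mathcal U_n}\ge\ell_n(\widetilde\varphi_{Z_1})^2$. Cauchy–Schwarz in $L^2(\nu_n)$ then gives $\mathbb E_n\mathcal D_{\mathcal U_n}\ge\kappa^2F_n^2/R_0^2$. Jensen's inequality turns this into $x_{n+1}\le x_n-x_n^2$. Finally, one sets aside the case of a vanishing term and uses monotonicity to show that $1/x_n$ grows by at least $1$ per step (Csiba & Richtárik, 2017, Lemma 4).

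Table 1: Steps in three proofs of part (b).

| Step | Original | Shortened standard route | Section 4.1 |
|---|---|---|---|
| Existence of a minimizing coefficient | yes | no | no |
| Second moment of an $m$-sample average | yes | no | no |
| Removing $m$ through $R_\nu(u)\ge\lVert u\rVert_B$ | yes | no | no |
| Lower bound on captured dissipation | Cauchy–Schwarz | Bessel and Cauchy–Schwarz | expanding one square |
| Averaging over the history | Jensen | Jensen | linearity |
| Recursion | quadratic | quadratic | linear |
| Solving the recursion | reciprocals | reciprocals | one substitution |

The saving over the middle column is smaller than the saving over the original, and it has a specific cause. Cauchy–Schwarz amounts to choosing the best $t$ in (4) separately for each history. That choice creates the term $F_n^2$, which Jensen's inequality and the reciprocal argument then have to handle. One deterministic $t$ per step gives the same final bound without any of these three steps.

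## 5 CONCLUSION

The $1/n$ rate of random subspace descent follows from testing the projection against one sample and keeping the resulting inequality linear. As in the original theorem, the descent inequality and the bound on the random-feature norm are hypotheses. Verifying them for a particular flow is a separate problem, which this proof does not address.

## 6 AI DISCLOSURE

This note was written by an AI system. Its proofs have not been refereed or formally verified.

## REFERENCES

Anonymous. Random subspace descent for probability flows. Submitted to the *International Conference on Learning Representations*, 2027.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

Dominik Csiba and Peter Richtárik. Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. arXiv:1709.03014, 2017.

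Michael Griebel and Peter Oswald. Stochastic subspace correction in Hilbert space. arXiv:1712.02111, 2017.

Boou Jiang, Jongho Park, and Jinchao Xu. Randomized subspace correction methods for convex optimization. arXiv:2507.01415, 2025.

Lee K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1):608–613, 1992.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

Yurii Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, 1981.

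Sebastian U. Stich, Christian L. Müller, and Bernd Gärtner. Optimization of convex functions with Random Pursuit. *SIAM Journal on Optimization*, 23(2):1284–1309, 2013. arXiv:1111.0194.

## A SUPPORTING THEORY

Anonymous (2027) also use their $m$-sample bound to supply a value of $\alpha$ in part (a). Theorem 3.3 does not need this bound, but it follows from the same induction, run over the draws instead of the iterations. This is the relaxed approximation argument of Jones (1992) and Barron (1993), with random draws as in Griebel & Oswald (2017).

**Proposition A.1 (Anonymous, 2027, Theorem E.3).** *Fix a law satisfying Assumption 3.1, with $u_\star\ne0$ and $R=R_\nu(u_\star)<\infty$. Let $\mathcal W_m$ be the span of $m\ge1$ trial potentials drawn independently from $\nu$. Then*

$$\mathbb E\mathcal D_{\mathcal W_m}\ge\frac{m\mathcal D_\star^2}{(m-1)\mathcal D_\star+R^2},\qquad \mathbb E\|u_\star-u_{\mathcal W_m}\|_B^2\le\frac{R^2-\mathcal D_\star}{m}.$$

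*Proof.* Build the spaces from one i.i.d. sequence $(Z_j)$, with $\mathcal W_0=\{0\}$. Set

$$e_m=\mathbb E\|u_\star-u_{\mathcal W_m}\|_B^2=\mathcal D_\star-\mathbb E\mathcal D_{\mathcal W_m}.$$

If $a$ represents $u_\star$, then $v=a(Z_{m+1})\widetilde\varphi_{Z_{m+1}}$ has mean $u_\star$, so

$$0\le\mathbb E\|u_\star-v\|_B^2\le\|a\|_{L^2(\nu)}^2-\mathcal D_\star .$$

In particular, $R^2\ge\mathcal D_\star$. Fix $\sigma^2>R^2-\mathcal D_\star$, and choose $a$ so that the right side is at most $\sigma^2$.

The potential $(1-s)u_{\mathcal W_m}+sv$ lies in $\mathcal W_{m+1}$, and $u_\star-v$ is centered and independent of $Z_1,\dots,Z_m$. Hence

$$e_{m+1}\le\mathbb E\|(1-s)(u_\star-u_{\mathcal W_m})+s(u_\star-v)\|_B^2\le(1-s)^2e_m+s^2\sigma^2 .$$

Step 2 of Section 4.1, applied to $x_m=e_m/\sigma^2$, gives

$$e_m\le\frac{\sigma^2\mathcal D_\star}{\sigma^2+m\mathcal D_\star}\le\frac{\sigma^2}{m}.$$

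Letting $\sigma^2\downarrow R^2-\mathcal D_\star$ proves both claims. $\square$

## B PROOF OF EXAMPLE 3.4

At $\mu=\mathcal N(\tau,I_2)$, take the potentials to be $H^1(\mu)$ modulo constants. Then $\ell(v)=\tau^\top\mathbb E_\mu\nabla v$, so $u_\star=\tau^\top x$ and $\mathcal D_\star=\|\tau\|^2=2F$. Thus $\kappa=2$.

For a unit vector $\theta$, the potential $\theta^\top x$ has norm $1$ and captures $\mathcal D_{\mathcal U}=(\theta^\top\tau)^2$. The update translates the law and replaces $\tau$ by $\tau-(\theta^\top\tau)\theta$. Assumption 3.2 therefore holds with equality for $c=\frac12$.

While $0<\|\tau_n\|<1$, the two prescribed unit vectors exist and have midpoint $\tau_n$. Hence $a\equiv1$ represents $u_{\star,n}$, and we may take $R_0=1$ and $\beta=2$. For either draw, $x_n=\beta F_n=\|\tau_n\|^2$ satisfies $x_{n+1}=x_n-x_n^2$. This sequence is deterministic, stays in $(0,1)$, and decreases to $0$. Consequently,

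$$\frac1{x_{n+1}}-\frac1{x_n}=\frac1{1-x_n}\longrightarrow1,$$

so $nx_n\to1$. The bound $s_n=x_0/(1+nx_0)$ also satisfies $ns_n\to1$, and therefore $x_n/s_n\to1$. $\square$
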